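\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\bbc}{\mathbf{c}}
\newcommand{\bbd}{\mathbf{d}}
\newcommand{\bbe}{\mathbf{e}}
\newcommand{\bbn}{\mathbf{n}}
\newcommand{\bbp}{\mathbf{p}}
\newcommand{\bbx}{\mathbf{x}}
\newcommand{\bby}{\mathbf{y}}
\newcommand{\bbH}{\mathbf{H}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[The refined chordal distance via the sphere]{The refined chordal
distance via the triangle inequality on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

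\keywords{$\nu$-metric, chordal distance, robust control, $C^*$-algebras}
\subjclass[2020]{Primary 93B36; Secondary 93D15, 46J15}

\begin{abstract}
For single input single output plants and controllers with coprime
factorizations, Sasane proved that the refined chordal distance $d_{c,r}$
is a metric, and that perturbing the plant lowers the stability margin by at
most $d_{c,r}$. His setting is an integral domain inside a commutative unital
$C^*$-algebra, with a locally constant index homomorphism that satisfies an
abstract Nyquist criterion. We give a short proof of both theorems in the
same setting. The distance and the margin are the sine and the cosine of one
angle function. After a change of phase, the triangle inequality for this
angle, index condition included, follows from the triangle inequality on the
unit sphere of $\mC^2$.
\end{abstract}

\maketitle

\section{Introduction}

Vinnicombe's $\nu$-metric \cite{Vin}, its abstract version \cite{BalSas}, and
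Sasane's refined chordal distance $d_{c,r}$ \cite{Sas} are all defined by
cases. The distance is the maximum of a pointwise distance if an index
condition holds, and it is $1$ otherwise. In \cite{BalSas} and \cite{Sas},
this makes the two basic theorems laborious to prove:
\begin{enumerate}
\item The triangle inequality needs two arguments. When the index condition
holds for the outer pair of plants, it is a pointwise estimate. When the
condition fails, an inner product is split as $A+B$, a Rouch\'e argument
produces a point where $B$ is not small compared with $A$, and a different
estimate is made at that point.
\item The robustness theorem is then proved afresh, with a second splitting,
a second Rouch\'e argument and a further trigonometric estimate.
\end{enumerate}
We replace all of this by one inequality, in the single input single output
setting of \cite{Sas}. Plants and controllers with coprime factorizations are
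represented by continuous maps into the unit sphere of $\mC^2$. On such maps
we define an angle $\theta$, with $d_{c,r}=\sin\theta$ for two plants and
stability margin $\cos\theta$ for a plant and a controller. Let $\angle$ be
the uniform great circle distance. A function with positive real part has
index zero, and this gives $\theta\leq\angle$. If $\theta(u,v)$ and
$\theta(v,w)$ are less than $\pi/2$, we can change the phases of $u$ and $w$,
without affecting $\theta$, so that $\theta=\angle$ for both of these pairs.
Then
$$
\theta(u,w)\leq\angle(u,w)\leq\angle(u,v)+\angle(v,w)=\theta(u,v)+\theta(v,w).
$$
Applied to three plants, this shows that $d_{c,r}$ is a metric
(Theorem~\ref{thm_metric}). Applied to a controller and two plants, it shows
that stabilizability is robust (Theorem~\ref{thm_robust}). The exact
hypotheses are listed in Section~\ref{sec_setup}. The theorems are those of
\cite{Sas}, and the contribution here is the proof. It uses no result of
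\cite{Sas} or \cite{BalSas}.

\section{Background, known results and related literature}

In the factorization approach to control \cite{Vid}, the stable transfer
functions form an integral domain $R$, and plants and controllers are
fractions over $R$. Since a plant is known only approximately, one wants a
metric in which a controller for the nominal plant also stabilizes a ball of
explicit radius around it. Vinnicombe \cite{Vin,VinB} found such a metric for
rational plants, and Ball and Sasane \cite{BalSas} extended it to abstract
rings. Both use normalized coprime factorizations. For scalar plants, Sasane
\cite{Sas} showed that arbitrary coprime factorizations suffice, by adding an
index condition to his chordal distance from \cite{Sasb}.

Several ingredients of our proof have earlier sources. Angles between
subspaces were used to study robustness by Schumacher \cite{Sch} and by Qiu
and Davison \cite{QiuDav}, who obtained an arcsine inequality for the gap
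metric. The arcsine form of Theorem~\ref{thm_robust} goes back to Vinnicombe
for the $\nu$-metric; see also \cite[Theorem~4.6]{BalSas} and
\cite[(6.4)]{Sas}. Choosing phases to make two inner products positive, and
then working on the sphere, is a standard proof of the triangle inequality
for the Fubini--Study and Bures angles; see \cite[Section~9.2.2]{NieChu}. Our
observation is that the phases can be chosen globally with index zero, and
that the spherical estimate then yields the index condition as well.

The closest result known to us is the formula
$d_\nu(\bbp_1,\bbp_2)=\inf_q\|G_1-G_2q\|_\infty$, where $G_1,G_2$ are
normalized graph symbols and $q$ runs over the invertible functions of index
zero. It is due to Vinnicombe in the rational case \cite{Vin,VinB}, and is
proved for the algebra $\mathcal{A}_+$ in \cite[Proposition~3.6]{Sasg}, where
it serves to compare $d_\nu$ with the gap metric. We use only unimodular
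multipliers, and spherical instead of Euclidean distance. The multipliers are
then isometries, and the distance and the margin become values of the same
function.

\section{Notation}

The main symbols, and the places where they are defined, are as follows.

\medskip
\begin{center}
\begin{tabular}{|c||l|}\hline
Notation & Meaning \\ \hline\hline
$R$, $S=C(X)$ & stable transfer functions and the ambient algebra; (A1), (A2)\\ \hline
$\iota$, $K$ & the index and its kernel; (A3)\\ \hline
$\mS$ & fractions with a coprime factorization; before Definition~\ref{def_d}\\ \hline
$d_{c,r}$, $\mu_{\bbp,\bbc}$ & distance and stability margin; Definitions~\ref{def_d}, \ref{def_mu}\\ \hline
$\Sigma$, $\angle$, $\theta$ & sphere-valued maps and two angles; Definition~\ref{def_angles}\\ \hline
$u_{\bbp}$, $v_{\bbc}$ & the maps attached to a plant and a controller; \eqref{eq_u}, \eqref{eq_v}\\ \hline
\end{tabular}
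\end{center}

\section{Setup and preliminaries}\label{sec_setup}

We assume the following throughout, with the labels used in \cite{Sas}. The
group of units of a ring is denoted by $\inv(\cdot)$.
\begin{itemize}
\item[(A1)] $R$ is a commutative integral domain with identity.
\item[(A2)] $R$ is a subring of a commutative unital $C^*$-algebra $S$, with
the same identity.
\item[(A3)] $\iota$ is a map from $\inv S$ to an Abelian group $(G,+)$ such that
\begin{itemize}
\item[(I1)] $\iota(fg)=\iota(f)+\iota(g)$ for all $f,g\in\inv S$;
\item[(I3)] $\iota$ is locally constant;
\item[(I4)] $R\cap K=\inv R$, where $K:=\{f\in\inv S:\iota(f)=0\}$.
\end{itemize}
\end{itemize}
By the Gelfand--Naimark theorem \cite[Theorem~11.18]{Rud}, the Gelfand
transform is an isometric $*$-isomorphism of $S$ onto $C(X)$, where $X$ is
the compact maximal ideal space of $S$. We identify the two algebras. Thus
$f^*=\overline f$, the set $\inv S$ consists of the functions without zeros,
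and inequalities between functions are meant at every point of $X$.

\begin{proposition}\label{prop_K}
$K$ is a multiplicative group, and it contains every $f\in S$ with $\re f>0$.
If $f\in K$, then $f/|f|\in K$ and $\overline f\in K$.
\end{proposition}

\begin{proof}
$K$ is a group by (I1). If $\re f>0$, then the segment from $1$ to $f$ lies
in $\inv S$, so $\iota(f)=\iota(1)=0$ by (I3). In particular $|f|\in K$ for
every $f\in\inv S$. The last claim follows, since $\overline f=|f|^2/f$.
\end{proof}

In \cite{Sas} it is also assumed that (I2) $\iota(f^*)=-\iota(f)$ and (I5)
$\iota(f)=0$ for $f>0$. Both follow from (I1) and
Proposition~\ref{prop_K}, so the two settings are the same.

Let $\mF(R)$ be the field of fractions of $R$. We call $\bbp=\bbn/\bbd$, with
$\bbn,\bbd\in R$ and $\bbd\neq0$, a \emph{coprime factorization} if
$\bbn\bbx+\bbd\bby=1$ for some $\bbx,\bby\in R$. The fractions that have one
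form the set $\mS$. For a coprime factorization we put
$\rho:=\sqrt{|\bbn|^2+|\bbd|^2}\in S$, with the same subscript as $\bbn$ and
$\bbd$. The B\'ezout identity gives $\rho>0$, and so $\rho\in K$.

\begin{definition}\label{def_d}
Given coprime factorizations $\bbp_1=\bbn_1/\bbd_1$ and $\bbp_2=\bbn_2/\bbd_2$, let
$$
d_{c,r}(\bbp_1,\bbp_2):=
\begin{cases}
\displaystyle\max_X\frac{|\bbn_1\bbd_2-\bbn_2\bbd_1|}{\rho_1\rho_2}
&\text{if }\bbn_1^*\bbn_2+\bbd_1^*\bbd_2\in K,\\[1ex]
1&\text{otherwise.}
\end{cases}
$$
\end{definition}

\begin{theorem}[{\cite[Theorem~4.3]{Sas}}]\label{thm_metric}
Under {\rm(A1)--(A3)}, $d_{c,r}$ is a well-defined metric on $\mS$. So is
$\arcsin d_{c,r}$.
\end{theorem}

\begin{definition}\label{def_mu}
A controller $\bbc\in\mF(R)$ \emph{stabilizes} $\bbp\in\mF(R)$ if
$\bbp\bbc\neq1$ and
$$
\bbH(\bbp,\bbc):=\frac{1}{1-\bbp\bbc}
\begin{bmatrix}-\bbp\bbc&\bbp\\-\bbc&1\end{bmatrix}\in R^{2\times2}.
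$$
In that case the \emph{stability margin} is
$\mu_{\bbp,\bbc}:=1/\max_X\|\bbH(\bbp,\bbc)\|$, where $\|\cdot\|$ is the
operator norm on Euclidean $\mC^2$. Otherwise $\mu_{\bbp,\bbc}:=0$.
\end{definition}

\begin{theorem}[{\cite[Theorem~4.5]{Sas}}]\label{thm_robust}
Under {\rm(A1)--(A3)}, all $\bbp,\bbp_0,\bbc\in\mS$ satisfy
\begin{equation}\label{eq_arcsin}
\arcsin\mu_{\bbp_0,\bbc}\leq\arcsin\mu_{\bbp,\bbc}+\arcsin d_{c,r}(\bbp,\bbp_0),
\end{equation}
and hence $\mu_{\bbp,\bbc}\geq\mu_{\bbp_0,\bbc}-d_{c,r}(\bbp,\bbp_0)$.
\end{theorem}

Both theorems will be read off from Proposition~\ref{prop_triangle} below.

\begin{definition}\label{def_angles}
Let $\Sigma$ be the set of continuous maps from $X$ to the unit sphere of
$\mC^2$, written as columns. For $u,v\in\Sigma$, so that $u^*v\in S$, put
$$
\angle(u,v):=\max_X\,\arccos\re(u^*v),
\qquad
\theta(u,v):=
\begin{cases}
\max_X\,\arccos|u^*v|&\text{if }u^*v\in K,\\
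\pi/2&\text{otherwise.}
\end{cases}
$$
A \emph{phase} is a function $k\in K$ with $|k|=1$.
\end{definition}

Since $\re(u^*v)$ is the real inner product of $\mC^2=\mR^4$, the function
$\angle$ is the maximum over $X$ of the great circle distance. It therefore
satisfies the triangle inequality. (To recall the classical fact: if real
unit vectors $a,c$ make angles $\alpha,\beta$ with a unit vector $b$, their
components orthogonal to $b$ have lengths $\sin\alpha,\sin\beta$. Hence
$a\cdot c\geq\cos\alpha\cos\beta-\sin\alpha\sin\beta=\cos(\alpha+\beta)$, and
the angle between $a$ and $c$ is at most $\alpha+\beta$.)

The function $\theta$ takes values in $[0,\pi/2]$. By
Proposition~\ref{prop_K}, it is symmetric, and it does not change when either
argument is multiplied by a phase.

\begin{proposition}\label{prop_triangle}
$\theta(u,w)\leq\theta(u,v)+\theta(v,w)$ for all $u,v,w\in\Sigma$.
\end{proposition}

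\begin{proof}
First, $\theta(u,w)\leq\angle(u,w)$ for any $u,w\in\Sigma$. This is clear if
$\angle(u,w)\geq\pi/2$. If not, then $\re(u^*w)>0$, so $u^*w\in K$, and the
claim follows from $|u^*w|\geq\re(u^*w)$.

We may assume that $f:=u^*v$ and $g:=w^*v$ lie in $K$, since otherwise
$\theta(u,v)+\theta(v,w)\geq\pi/2$. Multiply $u$ by the phase $f/|f|$, and
$w$ by the phase $g/|g|$. The three values of $\theta$ stay the same, and now
$u^*v=|f|>0$ and $v^*w=|g|>0$. Thus $\theta=\angle$ for these two pairs, and
\[
\theta(u,w)\leq\angle(u,w)\leq\angle(u,v)+\angle(v,w)=\theta(u,v)+\theta(v,w).
\qedhere
\]
\end{proof}

To pass from angles to sines we use that, for $\alpha,\beta,\gamma\in[0,\pi/2]$,
\begin{equation}\label{eq_sine}
\alpha\leq\beta+\gamma\quad\Longrightarrow\quad\sin\alpha\leq\sin\beta+\sin\gamma.
\end{equation}
This is clear if $\alpha\leq\beta$. Otherwise the addition formula gives
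$\sin\alpha\leq\sin\beta+\sin(\alpha-\beta)$, and $0<\alpha-\beta\leq\gamma$.

\section{$d_{c,r}$ is a metric}

To a coprime factorization $\bbp=\bbn/\bbd$ we attach
\begin{equation}\label{eq_u}
u_{\bbp}:=\frac1\rho\begin{bmatrix}\bbn\\ \bbd\end{bmatrix}\in\Sigma.
\end{equation}
The division takes place in $S$, so no normalized factorization over $R$ is
required.

\begin{proof}[Proof of Theorem~\ref{thm_metric}]
We have $\bbn_1^*\bbn_2+\bbd_1^*\bbd_2=\rho_1\rho_2\,u_{\bbp_1}^*u_{\bbp_2}$
with $\rho_1\rho_2\in K$. So the condition in Definition~\ref{def_d} says
that $u_{\bbp_1}^*u_{\bbp_2}\in K$. Lagrange's identity
$$
|\bbn_1\bbd_2-\bbn_2\bbd_1|^2+|\bbn_1^*\bbn_2+\bbd_1^*\bbd_2|^2=\rho_1^2\rho_2^2
$$
shows that the function maximized there is
$\sin\arccos|u_{\bbp_1}^*u_{\bbp_2}|$. Hence, in both cases,
\begin{equation}\label{eq_d}
d_{c,r}(\bbp_1,\bbp_2)=\sin\theta(u_{\bbp_1},u_{\bbp_2}).
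\end{equation}

If $\bbn'/\bbd'$ is another coprime factorization of $\bbp=\bbn/\bbd$, then
$(\bbn',\bbd')=\bbe\,(\bbn,\bbd)$ with $\bbe=\bbn'\bbx+\bbd'\bby\in R$.
Exchanging the two factorizations shows that $\bbe\in\inv R\subset K$. So
$u_{\bbp}$ changes only by the phase $\bbe/|\bbe|$, and $d_{c,r}$ is well
defined.

By \eqref{eq_d}, $d_{c,r}$ is symmetric, takes values in $[0,1]$, and
satisfies $d_{c,r}(\bbp,\bbp)=0$. If $d_{c,r}(\bbp_1,\bbp_2)=0$, then
$\bbn_1\bbd_2=\bbn_2\bbd_1$, that is, $\bbp_1=\bbp_2$. Finally,
Proposition~\ref{prop_triangle} is the triangle inequality for
$\arcsin d_{c,r}$, and \eqref{eq_sine} turns it into the triangle inequality
for $d_{c,r}$.
\end{proof}

\section{Stabilizability is a robust property}

To a coprime factorization $\bbc=\bbn_c/\bbd_c$ of a controller we attach
\begin{equation}\label{eq_v}
v_{\bbc}:=\frac1{\rho_c}\begin{bmatrix}-\bbn_c^*\\ \bbd_c^*\end{bmatrix}\in\Sigma.
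\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_robust}]
We first check that, for every $\bbp\in\mS$,
\begin{equation}\label{eq_mu}
\mu_{\bbp,\bbc}=\cos\theta(v_{\bbc},u_{\bbp}).
\end{equation}
This is the usual closed loop computation \cite{Vid}. Take coprime
factorizations with $\bbn\bbx+\bbd\bby=1=\bbn_c\bbx_c+\bbd_c\bby_c$, and let
$$
\Delta:=\bbd\bbd_c-\bbn\bbn_c=\rho\rho_c\,v_{\bbc}^*u_{\bbp}.
$$
Then $\bbp\bbc\neq1$ exactly when $\Delta\neq0$, and in that case
$$
\bbH(\bbp,\bbc)=\frac1\Delta\begin{bmatrix}\bbn\\ \bbd\end{bmatrix}
\begin{bmatrix}-\bbn_c&\bbd_c\end{bmatrix},
\qquad
\begin{bmatrix}\bbx&\bby\end{bmatrix}\bbH(\bbp,\bbc)
\begin{bmatrix}-\bbx_c\\ \bby_c\end{bmatrix}=\frac1\Delta .
$$
So $\bbc$ stabilizes $\bbp$ if and only if $\Delta\in\inv R$. By (I4), this
is equivalent to $v_{\bbc}^*u_{\bbp}\in K$. If it fails, both sides of
\eqref{eq_mu} are $0$. If it holds, then
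$\bbH(\bbp,\bbc)=u_{\bbp}v_{\bbc}^*/(v_{\bbc}^*u_{\bbp})$ has pointwise norm
$1/|v_{\bbc}^*u_{\bbp}|$, and both sides equal $\min_X|v_{\bbc}^*u_{\bbp}|$.

Now Proposition~\ref{prop_triangle} gives
$$
\theta(v_{\bbc},u_{\bbp})\leq\theta(v_{\bbc},u_{\bbp_0})+\theta(u_{\bbp_0},u_{\bbp}).
$$
By \eqref{eq_mu} and \eqref{eq_d}, the three terms are
$\frac\pi2-\arcsin\mu_{\bbp,\bbc}$, $\frac\pi2-\arcsin\mu_{\bbp_0,\bbc}$ and
$\arcsin d_{c,r}(\bbp,\bbp_0)$. This proves \eqref{eq_arcsin}, and
\eqref{eq_sine} yields
$\mu_{\bbp_0,\bbc}\leq\mu_{\bbp,\bbc}+d_{c,r}(\bbp,\bbp_0)$.
\end{proof}

\section{An example}

We revisit the delay plants of \cite[Section~8]{Sas}, to show that equality
can hold in Proposition~\ref{prop_triangle} for distinct plants. Let
$R=\mathcal{A}_+$ be the algebra of Laplace transforms of complex measures on
$[0,\infty)$ with no singular nonatomic part. Assumptions (A1)--(A3) hold
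with $S=C_0+AP$, a $C^*$-algebra of bounded continuous functions on the
imaginary axis \cite[Section~7.2]{Sas}. For $0\leq a\leq\pi/2$, consider
$$
\bbp_a=\frac1{s-ae^{-s}},\qquad
\bbn_a=\frac1{1+s},\qquad
\bbd_a=\frac{s-ae^{-s}}{1+s}.
$$
The factorization is coprime, because $(1+ae^{-s})\bbn_a+\bbd_a=1$. On the
axis $s=iy$, put $z_a:=iy-ae^{-iy}$. For $a,b\in[0,\pi/2]$ we have
$\re(\overline{z_a}z_b)\geq-|z_a-z_b|^2/4=-(a-b)^2/4>-1$. Thus
$$
\re(\bbn_a^*\bbn_b+\bbd_a^*\bbd_b)=\frac{1+\re(\overline{z_a}z_b)}{1+y^2}
$$
is positive. It tends to $1$ as $|y|\to\infty$, so it is bounded away from
$0$, and the index condition holds by Proposition~\ref{prop_K}.

Next, $|z_a|^2=a^2+y^2+2ay\sin y\geq a^2$, with equality at $y=0$. Indeed,
$y\sin y\geq0$ for $|y|\leq\pi$, and $y^2\geq2a|y|$ for $|y|\geq\pi$. Hence
$$
d_{c,r}(\bbp_a,\bbp_b)
=\sup_{y\in\mR}\frac{|a-b|}{\sqrt{(1+|z_a|^2)(1+|z_b|^2)}}
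=\frac{|a-b|}{\sqrt{(1+a^2)(1+b^2)}}.
$$
In other words, $\theta(u_{\bbp_a},u_{\bbp_b})=|\arctan a-\arctan b|$, and
$\theta$ is additive along this family.

\end{document}
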